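# MOREAU–YOSIDA REGULARIZATION OF LAGRANGIAN-DUAL FUNCTIONS: THE SMOOTHNESS THRESHOLD FOR Q-SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\eta$ be the Moreau–Yosida regularization, in a fixed metric, of the Lagrangian-dual function of a convex program that satisfies Slater's condition and has a nonempty bounded solution set. The gradient $g$ of $\eta$ need not be semismooth, even for $C^\infty$ data. We show that $g$ nevertheless has an explicit affine Newton approximation at every point if the objective and constraint functions have locally Lipschitz Hessians. The resulting method converges globally and eventually solves one subproblem per iteration. Its distance to the dual solution set tends to zero Q-superlinearly. No rank condition on the inequalities, strict complementarity, second-order condition, primal error bound, or uniqueness is assumed. The Lipschitz hypothesis is exact. Let $\omega$ be any concave modulus of continuity with $\omega(s)/s\to\infty$ as $s\downarrow0$. Then every deterministic method that sees only the subproblem solutions and the data near them fails to converge Q-superlinearly on some strictly convex program in two variables whose Hessian has modulus $O(\omega)$. For Hölder moduli of exponent less than one, even R-superlinear convergence cannot be guaranteed.

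**Key words.** Lagrangian dual, Moreau–Yosida regularization, semismoothness, Newton approximation, superlinear convergence, lower bounds

**AMS subject classifications.** 90C25, 65K05, 49M15, 90C31

## 1. Introduction

We study the convex program

$$
\min\ f(x)\quad\text{s.t.}\quad Ax=a,\qquad f_i(x)\le0,\quad i\in\hat I=\{1,\dots,\theta\}. \tag{1}
$$

Here $f$ and the $f_i$ are convex $C^2$ functions on $\mathbb R^n$, and $A\in\mathbb R^{m\times n}$ has rank $m$. Let $\mathcal F$ be the set defined by the inequalities. When $f$ and $\mathcal F$ split into blocks, as in multistage stochastic programming [23], it is natural to relax the coupling equations and minimize the Lagrangian-dual function

$$
\varphi(v)=\sup\{-f(x)+v^T(Ax-a)\mid x\in\mathcal F\}. \tag{2}
$$

This function is usually nonsmooth. For a fixed positive definite matrix $M$, its Moreau–Yosida regularization

$$
\eta(v)=\min_w\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\} \tag{3}
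$$

has the same set $V^*$ of minimizers and has a Lipschitz gradient $g$.

A main purpose of passing to $\eta$ is to obtain superlinear convergence from a Newton method [7]. The standard analysis [16] requires $g$ to be semismooth at a solution $\bar v$, so that

$$
g(\bar v)=g(v)+V(\bar v-v)+o(\|v-\bar v\|),\qquad V\in\partial g(v). \tag{4}
$$

Building on Mifflin, Qi, and Sun [14], Meng, Zhao, Goh, and De Souza [13] verified semismoothness in three cases. In the first, $f$ is linear and the constraints are affine. In the second, $f$ is linear and all constraints have positive definite Hessians. In the third, $f$ has a positive definite Hessian. The last two cases require linearly independent active gradients. These authors asked how regular $g$ is for general convex data. They also proposed combining (3) with barrier approximations of $\varphi$.

Other results cover further classes of problems. For data definable in an o-minimal structure, semismoothness follows from the theorem of Bolte, Daniilidis, and Lewis [2]. Second-order multiplier methods converge superlinearly under nondegeneracy and second-order sufficiency; see Bertsekas [1] and Chen, Zhu, and Zhao [3]. Stabilized SQP dispenses with nondegeneracy but retains a second-order condition [6, 21]. Regularized Newton methods allow singular solutions, provided that the equation being linearized is smooth enough and satisfies a Lipschitzian or suitable Hölderian error bound [11, 12]. For (1), however, $g$ may lack the smoothness, and the KKT system may lack the error bound. Superlinear rates can also be obtained by letting $M\to0$, that is, by sending the penalty parameter to infinity [17]. Throughout this paper $M$ is fixed.

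We determine how much smoothness of the data is needed for Q-superlinear convergence. The standing assumptions are Slater's condition and a nonempty bounded solution set. Relation (4) can fail for $C^\infty$ data, and Newton's method on $\eta$ can then converge only linearly (Example 1). If the Hessians of the data are locally Lipschitz, however, then (4) holds at every $\bar v$ after two explicit changes. The matrix $V$ is replaced by a regularized matrix, and $g(v)$ receives a correction for the constraints with small multipliers (Proposition 1). Both are computed from one solution of the subproblem, or of its barrier approximation. This gives a globally and Q-superlinearly convergent method with no further hypothesis (Propositions 2 and 3). Conversely, no deterministic method using such local information has this property under any weaker modulus of continuity of the Hessians (Proposition 4). Theorem 1 combines the two directions. The threshold is absent from the nondegenerate theory, where continuous Hessians suffice.

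The difficulty is that the primal points may converge arbitrarily slowly compared with the dual points, so ordinary Taylor estimates are of no use. We bound the remainders by Bregman distances instead. After weighting by the multipliers, these distances are quadratically small in the dual error. The closest antecedent of this analysis is Kiselman's work on shadows [10]. He showed that a plane shadow of a $C^{2,1}$ convex body in $\mathbb R^3$ has a twice differentiable boundary, which need not be $C^2$ even if the body is $C^\infty$. Example 1 is in the spirit of his counterexample. Our algorithm borrows stabilization from [21] and the identification of strongly active constraints from [5, 22].

Our rates concern the dual iterates and count subproblems, as in [7]. They do not count the work inside a subproblem. We also do not decide the question of [13] whether $g$ itself is semismooth for mixed affine and strictly convex constraints. Under our assumptions, we obtain superlinear convergence for such problems without that property.

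Section 2 collects assumptions and basic facts. Section 3 constructs the Newton approximation, and section 4 proves superlinear convergence. Section 5 treats non-Lipschitz Hessians. Closing remarks are in section 6.

## 2. Preliminaries

Replacing $A,a,v$ by $M^{-1/2}A$, $M^{-1/2}a$, $M^{1/2}v$, we may assume $M=I$. Then $g$ is Lipschitz with constant $1$. We write $f_0=f$, and every multiplier vector $\lambda$ is extended by $\lambda_0=1$. The letter $C$ denotes constants that may change from line to line. The following assumptions are in force in sections 2–4.

*Assumption* 1. The Hessians of $f_0,\dots,f_\theta$ are locally Lipschitz.

*Assumption* 2. There is $x^0$ with $Ax^0=a$ and $f_i(x^0)<0$ for all $i\in\hat I$.

*Assumption* 3. The solution set of (1) is nonempty and bounded.

Evaluating $\eta(v)$ amounts to minimizing over $\mathcal F$ the augmented Lagrangian [17]

$$
P_v(x)=f(x)-v^T(Ax-a)+\tfrac12\|Ax-a\|^2. \tag{5}
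$$

**Definition 1.** A *pair at $v$* is an element $(x,\lambda)\in\mathcal F\times\mathbb R^\theta_+$ such that

$$
\sum_{i=0}^\theta\lambda_i\nabla f_i(x)=A^T(v-y),\qquad y:=Ax-a. \tag{6}
$$

Its *gap* is $\gamma=-\sum_{i\in\hat I}\lambda_if_i(x)\ge0$. The pair is *exact* if $\gamma=0$.

For example, a minimizer of the barrier function $P_v-\mu\sum_{i\in\hat I}\log(-f_i)$ gives a pair with $\lambda_i=-\mu/f_i(x)$ and gap $\theta\mu$.

**Lemma 1.**

(i) *For every $v$, the function $P_v$ attains its minimum on $\mathcal F$. Its minimizers are the first components of the exact pairs at $v$, and each satisfies $g(v)=Ax-a$.*

(ii) *Pairs with bounded $v$ and bounded gap form a bounded set.*

(iii) *The set $V^*$ is nonempty. If $\bar x$ solves* (1), *then $v\in V^*$ if and only if $\bar x$ minimizes $P_v$ on $\mathcal F$.*

(iv) *The set $\{v:\|g(v)\|\le t_0\}$ is bounded for some $t_0>0$.*

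*Proof.* A recession direction of $f+\frac14\|A\cdot-a\|^2$ on $\mathcal F$ lies in $\ker A$, and hence is a recession direction of the solution set of (1). By Assumption 3, this function has bounded level sets on $\mathcal F$. Since
$$P_v(x)\ge f(x)+\tfrac14\|Ax-a\|^2-\|v\|^2,$$
the minimum in (i) is attained. Multipliers exist by Assumption 2. A minimizer $x$ attains the supremum defining $\varphi(v-y)$, so $y\in\partial\varphi(v-y)$. Thus $v-y$ solves (3), and $g(v)=y$.

For any pair, $x$ minimizes $P_v+\sum_{i\in\hat I}\lambda_if_i$ on $\mathbb R^n$. Hence
$$P_v(x)-\gamma\le f(x^0)+\sum_{i\in\hat I}\lambda_if_i(x^0).$$
This bounds first $x$ and then $\lambda$, proving (ii).

The KKT conditions for (1) give an exact pair with $y=0$, so $V^*\neq\emptyset$. If $\bar x$ minimizes $P_v$, then $g(v)=0$ by (i). Conversely, if $g(v)=0$, a minimizer $x$ of $P_v$ is feasible for (1). Then $P_v(\bar x)=f(\bar x)\le f(x)=P_v(x)$. This proves (iii).

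Finally, $\mathcal F$ contains a ball about $x^0$, and $A$ is onto. So $\varphi$, and hence $\eta$, is bounded below by $\kappa\|v\|-C$ for some $\kappa>0$. Since $\eta(v)-\eta(0)\le g(v)^Tv$, statement (iv) holds with $t_0=\kappa/2$. ∎

Define the Bregman distances
$$D_i(x',x)=f_i(x')-f_i(x)-\nabla f_i(x)^T(x'-x)\ge0.$$

**Lemma 2.** *Let $(x,\lambda)$ be a pair at $v$ with gap $\gamma$, and let $(\hat x,\hat\lambda)$ be an exact pair at $\hat v$. Put $\hat y=A\hat x-a$. Then*

$$
\begin{aligned}
\|y-\hat y\|^2&+\sum_{i=0}^\theta\big[\lambda_iD_i(\hat x,x)+\hat\lambda_iD_i(x,\hat x)\big]\\
&+\sum_{i\in\hat I}\big[\lambda_i|f_i(\hat x)|+\hat\lambda_i|f_i(x)|\big]=(v-\hat v)^T(y-\hat y)+\gamma.
\end{aligned} \tag{7}
$$

*In particular, $\|y-g(v)\|^2\le\gamma$.*

*Proof.* Subtract the two instances of (6) and multiply by $x-\hat x$. Then substitute
$$
\begin{aligned}
\nabla f_i(x)^T(x-\hat x)&=f_i(x)-f_i(\hat x)+D_i(\hat x,x),\\
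\nabla f_i(\hat x)^T(x-\hat x)&=f_i(x)-f_i(\hat x)-D_i(x,\hat x).
\end{aligned}
$$
This gives (7). For the last assertion take $\hat v=v$. ∎

We also use Hoffman's bound [9]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times its violation of the system. The constant depends only on the coefficient matrices, not on the right-hand side.

## 3. Newton approximation of the gradient of $\eta$

### 3.1. Two auxiliary estimates

The first lemma replaces Taylor's formula. It is the only place where Assumption 1 is used directly.

**Lemma 3.** *Let $x,\bar x$ range over a bounded set, and let $0\le i\le\theta$. Put $D=D_i(x,\bar x)$, and let $Q$ be the orthogonal projector onto the range of $\nabla^2f_i(\bar x)$. Then*

(i) $\|\nabla f_i(x)-\nabla f_i(\bar x)\|^2\le CD$;

(ii) $\|\nabla f_i(x)-\nabla f_i(\bar x)-\nabla^2f_i(\bar x)(x-\bar x)\|^2\le C\|x-\bar x\|D$;

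(iii) $\|\nabla^2f_i(x)-Q\nabla^2f_i(x)Q\|\le CD^{1/14}$.

*Proof.* Suppose that $\Phi\ge0$ on the closed unit ball, that $\nabla\Phi$ is $L$-Lipschitz there, and that $\|\nabla\Phi(0)\|\le L$. Evaluating $\Phi$ at $-\nabla\Phi(0)/L$ gives Glaeser's inequality [8],

$$
\|\nabla\Phi(0)\|^2\le2L\Phi(0). \tag{8}
$$

Applying (8) to $\Phi(p)=D_i(x+p,\bar x)$ proves (i).

For (ii), translate both arguments. Put $\Delta=x-\bar x$ and $\Phi(p)=D_i(x+p,\bar x+p)\ge0$. Then
$$
\nabla\Phi(p)=\int_0^1\big[\nabla^2f_i(\bar x+p+s\Delta)-\nabla^2f_i(\bar x+p)\big]\Delta\,ds .
$$
So (8) applies with $L=C\|\Delta\|$, and $\nabla\Phi(0)$ is the vector in (ii).

For (iii), we may assume $D\le1$. Let $e$ be a unit vector in $\ker Q$, and let $0<\tau\le1$. The function $\ell=D_i(\cdot,\bar x)$ is convex and nonnegative, and $\ell(\bar x\pm\tau^2e)\le C\tau^6$. With $x_\tau=(1-\tau)x+\tau\bar x$, convexity gives
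$$
\ell(x_\tau\pm\tau^3e)\le(1-\tau)\ell(x)+\tau\ell(\bar x\pm\tau^2e)\le D+C\tau^7 .
$$
Adding the two inequalities and using $\ell(x_\tau)\ge0$, we obtain
$$\tau^6e^T\nabla^2f_i(x_\tau)e\le2D+C\tau^7.$$
Since $\|x-x_\tau\|\le C\tau$, it follows that $e^T\nabla^2f_i(x)e\le2D\tau^{-6}+C\tau$. Take $\tau=D^{1/7}$, or let $\tau\downarrow0$ if $D=0$.

A positive semidefinite matrix $H$ satisfies $\|He\|^2\le\|H\|e^THe$. Hence $\|\nabla^2f_i(x)(I-Q)\|\le CD^{1/14}$, which implies (iii). ∎

The second lemma is a block form of the bound on scaled projections due to Stewart [19] and Todd [20].

**Lemma 4.** *Let $Q_1,\dots,Q_k$ be orthogonal projectors, and let $\kappa>0$. There is $C$ such that*
$$
\max_j\|w_jT_ju\|\le C\Big\|\sum_jw_jT_ju\Big\|
$$
*for all vectors $u$, all $w_j\ge0$, and all symmetric $T_j$ with $\kappa Q_j\preceq T_j\preceq\kappa^{-1}Q_j$.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Put $r=\sum_jw_jT_ju$. Since $T_j$ vanishes on $\ker Q_j$, we may assume that $u$ is nonzero and orthogonal to $\bigcap_j\ker Q_j$. Then $\|Q_ju\|\ge\kappa'\|u\|$ for some $j$, where $\kappa'>0$ depends only on the projectors. Therefore
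$$
\|r\|\|u\|\ge u^Tr\ge\kappa w_j\|Q_ju\|^2\ge\kappa^2\kappa'\|w_jT_ju\|\|u\|.
$$
The $j$th term, and hence the sum of the other terms, has norm at most $C\|r\|$. Apply the induction hypothesis to those other terms. ∎

### 3.2. The approximation

Let $(x,\lambda)$ be a pair at $v$, and let $0<t<1$. The number $t$ plays the role of an estimate of the dual error. Put
$$
\varepsilon=t^{1/8},\qquad \sigma_j=t^{\frac{15}{16}-\frac{j}{32(\theta+1)}},\quad j=0,\dots,\theta+1 .
$$
At least one of the $\theta+1$ intervals $(\sigma_j,\sigma_{j+1}]$ contains none of $\lambda_1,\dots,\lambda_\theta$. Take the first such $j$, and set
$$\sigma=\sigma_j,\qquad B=\{i\in\hat I:\lambda_i>\sigma\}.$$
As $t\downarrow0$, these choices give

$$
t=o(\sigma),\qquad t^2/\sigma\le\varepsilon\sigma=o(t),\qquad \sigma=o(\lambda_i)\quad(i\in B). \tag{9}
$$

Define
$$
H=\sum_{i=0}^\theta\lambda_i\nabla^2f_i(x),\qquad c=\sum_{i\in\hat I\setminus B}\lambda_i\nabla f_i(x),
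$$
$$
G=H+\varepsilon I+\frac1\varepsilon\sum_{i\in B}\nabla f_i(x)\nabla f_i(x)^T .
$$
The Newton matrix and the correction vector are

$$
W=A(G+A^TA)^{-1}A^T,\qquad q=A(G+A^TA)^{-1}c. \tag{10}
$$

*Remark* 1. With $S=AG^{-1}A^T$, we have $W=(I+S)^{-1}S$ and $q=(I+S)^{-1}AG^{-1}c$. For separable problems $G$ is block diagonal, so $S$ and $AG^{-1}c$ can be assembled block by block. We have not optimized the exponents.

We argue along sequences and suppress the index. A sequence of tuples $(t,v,x,\lambda,\hat v)$ is called *normalized* if the following hold:

- $(x,\lambda)$ is a pair at $v$ with gap at most $t^2$, where $t\to0$ and $\|v-\hat v\|=O(t)$;
- $(v,x,\lambda)$ converges to some $(\bar v,\bar x,\bar\lambda)$, and $B$ is the same for all terms;
- $\bar x$ minimizes $P_{\hat v}$ on $\mathcal F$ for all terms.

The limit $(\bar x,\bar\lambda)$ is then an exact pair at $\bar v$. Put $\bar y=A\bar x-a$ and $b_i=\nabla f_i(\bar x)$. Let $J$ be the fixed matrix with rows $b_i^T$, $i\in B$, and put

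$$
\xi=A^T(v-\bar v)-J^T(\lambda_B-\bar\lambda_B). \tag{11}
$$

Constants may depend on the sequence. No rate is assumed for $x\to\bar x$ or $\lambda\to\bar\lambda$.

**Lemma 5.** *Along a normalized sequence the following hold.*

(i) *We have $f_i(\bar x)=0$ for $i\in B$, $\bar\lambda_i=0$ for $i\in\hat I\setminus B$, and $\xi=O(\sigma)$.*

(ii) *There are vectors $d$ with $Ad=y-\bar y$ and $Jd=O(\varepsilon\sigma)$ such that every $d'=d+o(t)$ satisfies*

$$
(G+A^TA)d'=\xi-c+\varepsilon^{-1}J^TJd'+o(t). \tag{12}
$$

(iii) *We have $\sup_{w>0}\|wA(G+wA^TA)^{-1}\|=O(1)$.*

*Proof.* *Step* 1: *a nearby multiplier.* Let $\hat\lambda$ be any vector for which $(\bar x,\hat\lambda)$ is an exact pair at $\hat v$. The right-hand side of (7) is at most $\frac12\|y-\bar y\|^2+O(t^2)$. Hence every term on the left of (7) is $O(t^2)$, uniformly in $\hat\lambda$. Put $e_i=\nabla f_i(x)-b_i$. Lemma 3(i), with the two points interchanged, gives

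$$
y-\bar y=O(t),\qquad \lambda_i\|e_i\|^2=O(t^2)\quad(0\le i\le\theta). \tag{13}
$$

By (6) and (13),
$$\sum_{i=0}^\theta\lambda_ib_i=A^T(\hat v-\bar y)+O(t).$$
Also $\lambda_i=O(t^2)$ for each $i\in\hat I$ with $f_i(\bar x)<0$. Thus $\lambda$ violates the linear system defining $\hat\lambda$ by $O(t)$. The coefficient matrices of this system are fixed. By Hoffman's bound, we can choose $\hat\lambda$ with $\lambda-\hat\lambda=O(t)$.

Put $\Delta=x-\bar x$. For $i\in B$ we eventually have $\hat\lambda_i\ge\sigma/2$, so $f_i(\bar x)=0$. From (7), (9), and (13),

$$
b_i^T\Delta=f_i(x)-D_i(x,\bar x)=O(t^2/\sigma)=O(\varepsilon\sigma),\qquad e_i=O(t^{1/2})\quad(i\in B). \tag{14}
$$

Consequently,

$$
G=H+\varepsilon I+\varepsilon^{-1}J^TJ+O(t^{3/8}). \tag{15}
$$

For $i\in\hat I\setminus B$ we have $\lambda_i\le\sigma\to0$, so $\bar\lambda_i=0$.

*Step* 2: *replacing $\Delta$ by a vector of size $O(t)$.* If $\bar\lambda_i>0$, which includes the case $i=0$, then $D_i(x,\bar x)=O(t^2)$. Since $\Delta\to0$, Lemma 3(i) and (ii) give
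$$e_i=O(t),\qquad e_i=\nabla^2f_i(\bar x)\Delta+o(t).$$
If $\bar\lambda_i=0$, then (13) gives $\lambda_ie_i=O(\lambda_i^{1/2}t)=o(t)$. With $\bar H=\sum_{i=0}^\theta\bar\lambda_i\nabla^2f_i(\bar x)$, we conclude that
$$
\bar H\Delta=O(t),\qquad \sum_{i\in B\cup\{0\}}\lambda_ie_i=\bar H\Delta+o(t).
$$

Let $d$ be the projection of $\Delta$ onto the orthogonal complement of $\ker\bar H\cap\ker A\cap\ker J$. Each of these three fixed matrices takes the same value on $d$ as on $\Delta$, and these values are $O(t)$. Hence $d=O(t)$. Since $H\to\bar H$, we have $\bar H\Delta=Hd+o(t)$.

Subtracting (6) at $(\bar v,\bar x,\bar\lambda)$ from (6) at $(v,x,\lambda)$ now yields
$$
\xi=c+A^TAd+\sum_{i\in B\cup\{0\}}\lambda_ie_i=c+(H+A^TA)d+o(t).
$$
As $c=O(\sigma)$, this completes (i). Together with (14) and (15), it also proves (ii).

*Step* 3: *the inverse.* Let $Q_i$ project onto the range of $\nabla^2f_i(\bar x)$, and put $T_i=Q_i\nabla^2f_i(x)Q_i$. We have
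$$
\lambda_iD_i(x,\bar x)^{1/14}\le\hat\lambda_i^{13/14}\big(\hat\lambda_iD_i(x,\bar x)\big)^{1/14}+O(t)=O(t^{1/7}).
$$
By Lemma 3(iii) and (15), the matrix
$$
G'=\sum_{i=0}^\theta\lambda_iT_i+\varepsilon I+\varepsilon^{-1}J^TJ
$$
satisfies $\|G-G'\|=O(t^{1/7})=o(\varepsilon)$.

Suppose that $(G+wA^TA)u=r$. Then $\|u\|\le\|r\|/\varepsilon$, so eventually $\|(G'+wA^TA)u\|\le2\|r\|$. Since $T_i\to\nabla^2f_i(\bar x)$, Lemma 4 applies to the matrices $T_i$, $I$, $J^TJ$, and $A^TA$, with fixed projectors and a fixed $\kappa$. It gives $\|wA^TAu\|\le C\|r\|$. As $A^T$ is injective, (iii) follows. ∎

We can now prove the substitute for (4). It holds at every point, whether or not that point minimizes $\eta$.

**Proposition 1.** *Suppose that Assumptions* 1–3 *hold. Let $\bar v\in\mathbb R^m$ and $R>0$. Then, as $t\downarrow0$,*

$$
g(\bar v)=y+q+W(\bar v-v)+o(t), \tag{16}
$$

*uniformly over all $v$ with $\|v-\bar v\|\le Rt$ and all pairs at $v$ with gap at most $t^2$.*

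*Proof.* By Lemma 1, any sequence of such data with $t\to0$ has a normalized subsequence with $\hat v=\bar v$ and $\bar y=g(\bar v)$. It suffices to prove (16) along that subsequence.

By (11) and Lemma 5(i), the vector $J^T(\lambda_B-\bar\lambda_B)$ is $O(\sigma)$. It therefore equals $J^TJp$ for some $p=O(\sigma)$. With $J^\dagger$ denoting the pseudoinverse, put
$$d'=d-J^\dagger Jd+\varepsilon p.$$
Then $d'=d+O(\varepsilon\sigma)=d+o(t)$ and $Jd'=\varepsilon Jp$. Equation (12) becomes
$$
(G+A^TA)d'=A^T(v-\bar v)-c+o(t).
$$
Multiply by $A(G+A^TA)^{-1}$, which is bounded by Lemma 5(iii). The result is $y-\bar y=W(v-\bar v)-q+o(t)$. ∎

The next example shows that the true Jacobian cannot take the place of $W$. Here and in section 5, $\chi:\mathbb R\to[0,1]$ is a fixed even $C^\infty$ function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

*Example* 1. Write $x=(y,z)\in\mathbb R^2$, and let the only constraint be $y=0$. For a small $\delta>0$, put $\psi(y)=\delta\chi(y)e^{-1/y^2}\sin(1/y)$, with $\psi(0)=0$, and
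$$
f(y,z)=y^2+z^4+\chi(z)\big(\psi(y)z+\tfrac12\psi'(y)^2z^2\big).
$$
For $|z|\le1$,
$$
f_{yy}=2+O(\delta),\qquad f_{yz}=(1+O(\delta))\psi'(y),\qquad f_{zz}=12z^2+\psi'(y)^2 .
$$
For $|z|\ge1$, the Hessian is $\operatorname{diag}(2,12z^2)+O(\delta)$. Thus $f$ is convex and $C^\infty$. Assumptions 1–3 hold, and $V^*=\{0\}$.

Let $y_k=1/(k\pi)$ and $v_k=3y_k$. Then $\psi(y_k)=0\ne\psi'(y_k)$, and $(y_k,0)$ minimizes $P_{v_k}$. The Hessian of $P_{v_k}$ at this point is the positive definite matrix
$$\begin{pmatrix}3&\psi'(y_k)\\ \psi'(y_k)&\psi'(y_k)^2\end{pmatrix}.$$
By the implicit function theorem, $g$ is smooth near $v_k$, with
$$g(v_k)=v_k/3,\qquad g'(v_k)=1/2.$$
So (4) fails at $\bar v=0$. Newton's method maps $v_k$ to $v_k/3=v_{3k}$, and hence converges only linearly from every $v_k$. In contrast, (10) with $t=y_k$ gives $q=0$ and
$$W=\Big(3+\varepsilon-\frac{\psi'(y_k)^2}{\psi'(y_k)^2+\varepsilon}\Big)^{-1}\to\frac13 .$$

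## 4. Superlinear convergence

The matrix $W$ may tend to a singular matrix, and $V^*$ need not be a singleton. Proposition 1 alone therefore does not give a convergence rate. We first record that the dual problem has an error bound. Bounds of this kind are familiar from the analysis of augmented Lagrangian methods [4], and we include the short proof.

**Lemma 6.** *There is $C$ such that $\operatorname{dist}(v,V^*)\le C\|g(v)\|$ whenever $\|g(v)\|\le t_0$.*

*Proof.* Fix a solution $\bar x$ of (1). By Lemma 1, $V^*$ is the projection onto the $v$-space of the solution set of
$$
\sum_{i=0}^\theta\lambda_i\nabla f_i(\bar x)=A^Tv,\qquad\lambda_i\ge0,\quad\lambda_if_i(\bar x)=0\quad(i\in\hat I).
$$
Let $(x,\lambda)$ be an exact pair at $v$, and put $\delta=\operatorname{dist}(v,V^*)$. All these quantities are bounded, and $\|y\|\le\delta$.

Apply (7) with $\hat x=\bar x$ and with $\hat v$ the nearest point of $V^*$. Every term on the left is at most $\delta\|y\|$. By (6) and Lemma 3(i), $(v,\lambda)$ violates the displayed system by at most $C(\delta\|y\|)^{1/2}$. Hoffman's bound gives $\delta\le C(\delta\|y\|)^{1/2}$, as required. ∎

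Call a pair *admissible* if $\gamma\le\|y\|^2/16$. By Lemma 2, an admissible pair satisfies

$$
\|y-g(v)\|\le\tfrac14\|y\|. \tag{17}
$$

Exact pairs are admissible. So are barrier pairs with $\theta\mu\le\|g(v)\|^2/25$. Given an admissible pair with $0<\|y\|<1$, take $t=\|y\|$ in (10), and define the *Newton point*

$$
v^+=v-(W+\varepsilon I)^{-1}(y+q). \tag{18}
$$

**Proposition 2.** *Suppose that Assumptions* 1–3 *hold. As $t=\|y\|\downarrow0$, uniformly over all $v$ and all admissible pairs at $v$,*
$$
\operatorname{dist}(v^+,V^*)=o\big(\operatorname{dist}(v,V^*)\big),\qquad\|v^+-v\|=o(t^{7/8}).
$$

*Proof.* By (17), Lemma 6, and the Lipschitz continuity of $g$, the numbers $t$ and $\operatorname{dist}(v,V^*)$ are comparable. Let $\hat v$ be the point of $V^*$ nearest to $v$. By Lemma 1, any sequence with $t\to0$ has a subsequence along which $B$ is constant and $(v,x,\lambda)$ converges. The limit is an exact pair with $\bar y=0$, so $\bar x$ solves (1). By Lemma 1(iii) the subsequence is normalized, and it suffices to argue along it.

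We first construct a point of $V^*$, and then show that $v^+$ is close to it. Let
$$E=\begin{pmatrix}A\\-J\end{pmatrix}.$$
The vector $\xi$ lies in the range of $E^T$ and is $O(\sigma)$. So $\xi=E^TEp$ for some $p=O(\sigma)$. With $d$ as in Lemma 5, decompose
$$
\begin{pmatrix}0\\-Jd\end{pmatrix}=Ep'+\nu,\qquad E^T\nu=0,\qquad p',\nu=O(\varepsilon\sigma).
$$
Define $s^*\in\mathbb R^m$, $\delta\in\mathbb R^B$, and $d'$ by
$$
\begin{pmatrix}s^*\\ \delta\end{pmatrix}=Ep-\frac\nu\varepsilon,\qquad d'=d-p'-\varepsilon p .
$$
Then $s^*$ and $\delta$ are $O(\sigma)$, and $d'=d+o(t)$. Direct substitution gives

$$
A^Ts^*-J^T\delta=\xi,\qquad Ad'=y-\varepsilon s^*,\qquad Jd'=\varepsilon\delta. \tag{19}
$$

Put $v^*=v-s^*$ and $\lambda^*_B=\lambda_B-\delta$, and let $\lambda_i^*=0$ for $i\in\hat I\setminus B$. By (11) and (19),
$$A^T(v^*-\bar v)=J^T(\lambda_B^*-\bar\lambda_B).$$
Since $b_0+J^T\bar\lambda_B=A^T\bar v$, it follows that $b_0+J^T\lambda_B^*=A^Tv^*$. By the last relation in (9), eventually $\lambda^*\ge0$. The constraints in $B$ are active at $\bar x$. Hence $(\bar x,\lambda^*)$ is an exact pair at $v^*$, and $v^*\in V^*$.

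Now put $s=v-v^+$ and $u=(G+A^TA)^{-1}(A^Ts-c)$. By (10) and (18),
$$Au=Ws-q=y-\varepsilon s.$$
By (12) and (19),
$$(G+A^TA)d'=A^Ts^*-c+o(t).$$
Subtracting the relations for $u$ and $d'$, we find
$$
A(u-d')=-\varepsilon(s-s^*),\qquad(G+A^TA)(u-d')=A^T(s-s^*)+o(t).
$$
Therefore $\big(G+(1+\varepsilon^{-1})A^TA\big)(u-d')=o(t)$. Lemma 5(iii), with $w=1+\varepsilon^{-1}$, gives $s-s^*=o(t)$. Thus $v^+-v^*=o(t)$. Finally, $s=O(\sigma)$ and $\sigma\le t^{29/32}$. ∎

Ordinary multiplier steps provide the globalization.

**Algorithm 1.** Choose any $v^0$. An admissible pair is computed at each point visited, and the algorithm stops if such a pair has $y=0$. At the iterate $v^k$, put $t_k=\|y^k\|$ and proceed as follows.

1. If $t_k<1$, compute the Newton point $v^+$. If its pair satisfies $\|y^+\|\le t_k/2$, set $v^{k+1}=v^+$.
2. If no Newton point was accepted, start from $v^k$ and repeat $v\leftarrow v-y$ until $\|y\|\le t_k/2$. Call the result $v^{k+1}$.

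In both cases the last computed pair is retained.

**Proposition 3.** *Suppose that Assumptions* 1–3 *hold. Then Algorithm* 1 *either stops at a point of $V^*$ or generates a sequence converging to a point of $V^*$. In the latter case the Newton point is accepted for all large $k$, and*
$$
\operatorname{dist}(v^{k+1},V^*)=o\big(\operatorname{dist}(v^k,V^*)\big).
$$

*Proof.* If $y=0$, then $g(v)=0$ by (17). Suppose that the algorithm does not stop. By (17),
$$
\eta(v-y)\le\eta(v)-g(v)^Ty+\tfrac12\|y\|^2\le\eta(v)-\tfrac14\|y\|^2 .
$$
Since $\eta$ is bounded below, step 2 always terminates. Hence $t_{k+1}\le t_k/2$ for all $k$.

By (17) and Proposition 2,
$$\|y^+\|\le\tfrac43\|g(v^+)\|\le\tfrac43\operatorname{dist}(v^+,V^*)=o(t_k).$$
So the Newton point is eventually accepted, and the rate follows from Proposition 2. The steps are $o(t_k^{7/8})$, and therefore summable. ∎

## 5. Objective functions with non-Lipschitz Hessians

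We now drop Assumption 1 and show that no method can replace Algorithm 1 on a larger smoothness class. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. By concavity, either $\omega(s)=O(s)$ or $\omega(s)/s\to\infty$ as $s\downarrow0$.

**Definition 2.** A *dual method* is a deterministic rule that knows $A$ and $a$ and generates points $v^0,v^1,\dots$. After producing $v^k$, it receives an exact pair $(x^k,\lambda^k)$ at $v^k$ and the germs of $f_0,\dots,f_\theta$ at $x^k$. The next point may be any function of all information received so far.

The method is *Q-superlinear* on a problem if the numbers $\epsilon_k=\operatorname{dist}(v^k,V^*)$ either vanish eventually or satisfy $\epsilon_{k+1}=o(\epsilon_k)$.

A dual method may thus use unlimited memory and all derivatives that exist at the points $x^k$. Algorithm 1 with exact pairs is a dual method: list all points that it visits, and repeat the last point if it stops.

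As in Example 1, we consider problems of the form

$$
\min\ f(y,z)\quad\text{s.t.}\quad y=0. \tag{20}
$$

We build $f$ while the method runs, following the resisting-oracle principle [15]. Sikorski and Trojan [18] proved asymptotic lower bounds of this type for root finding.

### 5.1. Two local modifications

Let $K\ge2$ be an absolute constant, to be fixed in Lemma 7. A *state* with parameters $(z_0,v_0,\beta,r)$, where $0<\beta,r\le1$, is a coercive $C^\infty$ function $f$ with everywhere positive definite Hessian such that

$$
f(y,z)=\text{const}+v_0y+\tfrac12Ky^2+\beta y(z-z_0)+\tfrac12\beta^2(z-z_0)^2 \tag{21}
$$

on the square $\mathcal S=\{|y|\le r,\ |z-z_0|\le r\}$. The smallest eigenvalue of the Hessian of (21) is at least its determinant divided by its trace, and hence at least $\beta^2/3$.

For a state, problem (20) has the solution $(0,z_0)$ and the multiplier $v_0$. On $\mathcal S$, equation (6) reads $y=(v-v_0)/K$ and $z-z_0=-y/\beta$. The unique minimizer $x(v)$ of $P_v$ therefore satisfies

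$$
x(v)\in\mathcal S\iff|v-v_0|\le K\beta r. \tag{22}
$$

The first modification makes $\beta$ as small as we wish, with bounds that do not depend on its new value.

**Lemma 7.** *There are absolute constants $K\ge2$, $c_2\in(0,\frac18]$, and $C$ with the following property. Let $f$ be a state, let $0<\beta'\le\beta$, and put $\rho=c_2\beta r$. Then there is a smooth $p$ supported in $\mathcal S$, with*
$$\|\nabla^2p\|\le C\beta,\qquad\|\nabla^3p\|\le C\beta/\rho,$$
*such that $f+p$ is a state with parameters $(z_0,v_0,\beta',\rho/2)$.*

*Proof.* Take $z_0=0$, and put
$$
p_1(y,z)=\chi\Big(\frac z\rho\Big)\Big[(\beta'-\beta)\chi\Big(\frac y{2\rho}\Big)yz+\tfrac12(\beta'^2-\beta^2)\chi\Big(\frac y\rho\Big)z^2\Big].
$$
This function is supported in $\mathcal R=\{|y|\le4\rho,\ |z|\le2\rho\}$, which is contained in $\frac12\mathcal S$. By scaling, $\|\nabla^2p_1\|\le C_1\beta$ and $\|\nabla^3p_1\|\le C_1\beta/\rho$ for an absolute constant $C_1$.

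Fix a smooth even convex function $\Psi$ that vanishes on $[-\frac12,\frac12]$, has $\Psi''\ge1$ on $[1,2]$, and has $\Psi''=0$ outside $[-3,3]$. Put
$$
\psi(z)=C_1\beta\rho^2\Psi(z/\rho),\qquad p_2(y,z)=\psi(z)\chi(2y/r)\chi(2z/r).
$$
For $|z|\le r$,
$$|\psi|\le C\beta\rho r,\qquad|\psi'|\le C\beta\rho,\qquad0\le\psi''\le C\beta,\qquad|\psi'''|\le C\beta/\rho.$$
So $p=p_1+p_2$ satisfies the stated derivative bounds. On the square $|y|,|z|\le\rho/2$, the function $F=f+p$ has the form (21) with $\beta'$ in place of $\beta$.

It remains to prove $\nabla^2F\succ0$ on $\mathcal S$. The Hessian of $p_2$ is a positive semidefinite matrix plus an error of norm at most $C\beta\rho/r=Cc_2\beta^2$. If $c_2$ is small, then $\nabla^2F\succ0$ on $\mathcal S\setminus\mathcal R$.

On $\mathcal R$ we have $p_2=\psi(z)$, $F_{yy}\ge K-C_1$, and $|F_{yz}|\le C\beta$. We claim that $F_{zz}>0$ and $F_{yz}^2\le CF_{zz}$ there.

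If $\rho\le|z|\le2\rho$, then $\psi''\ge C_1\beta$. Hence $F_{zz}\ge\beta^2$, and the claim holds. If $|z|\le\rho$, then
$$
F_{zz}\ge\beta^2\big(1-\chi(y/\rho)\big)+\beta'^2\chi(y/\rho)\ge\beta'^2 .
$$
For $|y|\ge2\rho$ this again gives $F_{zz}\ge\beta^2$. For $|y|\le2\rho$ we have
$$F_{yz}=\beta'+(\beta'^2-\beta^2)\chi'(y/\rho)\,z/\rho.$$
Inequality (8), applied to $1-\chi$, gives $\chi'^2\le C(1-\chi)$. Thus
$$F_{yz}^2\le2\beta'^2+C\beta^2\big(1-\chi(y/\rho)\big)\le CF_{zz}.$$

This proves the claim. None of its constants depends on $K$, so a large $K$ makes $\nabla^2F$ positive definite on $\mathcal R$. ∎

The second modification moves the multiplier away from a given point.

**Lemma 8.** *There are absolute constants $c_0\in(0,\frac14]$, $c_1=c_0/(2K)$, and $C$ with the following property. For every state $f$ and every $v\in\mathbb R$, there is a smooth $p$ supported in $\mathcal S$, with*
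$$\|\nabla^2p\|\le C\beta^2,\qquad\|\nabla^3p\|\le C\beta^2/r,$$
*such that $f+p$ is a state with parameters $(z_0',v_0',\beta,c_1r)$. Its square lies in $\mathcal S$, and*
$$
|v_0'-v_0|=c_0\beta r,\qquad|v-v_0'|\ge2K\beta c_1r .
$$

*Proof.* Choose $e=\pm c_0r$ with $e(v-v_0)\le0$, and put
$$
p(y,z)=-\beta^2e\,(z-z_0)\,\chi(2y/r)\,\chi\big(2(z-z_0)/r\big).
$$
Then $\|\nabla^2p\|\le Cc_0\beta^2$ and $\|\nabla^3p\|\le C\beta^2/r$. For small $c_0$, the Hessian remains positive definite. On the concentric square of half the size, $f+p$ has the form (21) with $z_0'=z_0+e$ and $v_0'=v_0+\beta e$. That square contains the new one. Finally, $|v-v_0'|\ge c_0\beta r=2K\beta c_1r$. ∎

### 5.2. The lower bound

**Proposition 4.** *Let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\downarrow0$, and let a dual method be given. Then there is a strictly convex coercive $f\in C^2(\mathbb R^2)$ satisfying*
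$$\|\nabla^2f(x)-\nabla^2f(x')\|\le C\omega(\|x-x'\|)$$
*for which the following holds on problem* (20). *The errors $\epsilon_k$ are all positive, and either they are eventually bounded away from zero or*

$$
\limsup_{k\to\infty}\frac{\epsilon_{k+j}}{\epsilon_k}>0\qquad\text{for every }j\ge1. \tag{23}
$$

*If $\omega(s)=s^\alpha$ with $0<\alpha<1$, then $f$ can be chosen so that, in addition,*

$$
\limsup_{k\to\infty}\epsilon_k^{1/k}\ge c_1^{4/(1-\alpha)}>0. \tag{24}
$$

*Proof.* *Parameters.* Put $r_1=\beta_0=1$. Given $r_l$ and $\beta_{l-1}$, choose an integer $N_l>l$ and then $\beta_l>0$ such that, with $\rho_l=c_2\beta_lr_lc_1^{N_l}$,

$$
\beta_l\le\min\{\beta_{l-1},1/N_l\},\qquad\beta_l\le2^{-l}\omega(\rho_l). \tag{25}
$$

Every sufficiently small $\beta_l$ works, because $\rho_l/\beta_l$ is fixed and $\omega(s)/s\to\infty$. Put $r_{l+1}=\rho_l/2$.

*Construction.* Start from the quadratic (21) on all of $\mathbb R^2$, with parameters $(0,0,\beta_1,1)$. Stage $l$ begins with a state whose last two parameters are $\beta_l$ and $r_l$. It has three parts.

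1. As long as the method produces points with $|v-v_0|>K\beta_lr_l$, answer using the current state.
2. At the first point with $|v-v_0|\le K\beta_lr_l$, and at each of the next $N_l-1$ points, apply Lemma 8 and answer using the modified state.
3. Apply Lemma 7 with $\beta'=\beta_{l+1}$. Here $\rho=\rho_l$.

By (22), every answer $x(v)$ lies outside the closed square of the state used to give it. All later modifications are supported in that square. They therefore do not change the germ of the function at $x(v)$.

*The final function.* If part 1 of some stage never ends, let $f$ be the current state and let $v^*=v_0$. Its Hessian is bounded and Lipschitz, so it has modulus $O(\omega)$.

Otherwise, let $p_l$ be the sum of the modifications in stage $l$. Since $N_l\beta_l\le1$, Lemmas 7 and 8 give $\|\nabla^2p_l\|\le C\beta_l$ and $\|\nabla^3p_l\|\le C\beta_l/\rho_l$. By (25) and the concavity of $\omega$,
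$$
\|\nabla^2p_l(x)-\nabla^2p_l(x')\|\le C\beta_l\min\Big\{1,\frac{\|x-x'\|}{\rho_l}\Big\}\le C2^{-l}\omega(\|x-x'\|).
$$
Also $\sum_l\beta_l<\infty$, and all supports lie in the initial square. The states therefore converge in $C^2$ to a coercive convex function $f$ with the required modulus.

The squares shrink to a point $(0,z^*)$. Near any other point, $f$ coincides with a state and has a positive definite Hessian. Hence $f$ is strictly convex. Each state has gradient $(v_0,0)$ at $(0,z_0)$. So $\nabla f(0,z^*)=(v^*,0)$, where $v^*$ is the limit of the parameters $v_0$.

In both cases $V^*=\{v^*\}$. Each answer is still a stationary point of $P_v$, and hence its unique minimizer. The method, run on $f$, thus produces exactly the points used in the construction.

*Errors.* Every modification at least halves $r$ and does not increase $\beta$. So every state satisfies
$$|v^*-v_0|\le2c_0\beta r\le\beta r.$$
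Points answered in part 1 consequently have error at least $(K-1)\beta_lr_l$. If $v^k$ is the first point in part 2 of stage $l$, then Lemma 8 gives

$$
\epsilon_k\le(K+1)\beta_lr_l,\qquad\epsilon_{k+j}\ge\beta_lr_lc_1^{\,j+1}\quad(0\le j<N_l). \tag{26}
$$

Thus all errors are positive. If some stage never ends, they are eventually bounded away from zero, and (24) is immediate. Otherwise $N_l\to\infty$, and (26) proves (23).

*Hölder moduli.* For $\omega(s)=s^\alpha$, take $\beta_l=c_1^{2N_l/(1-\alpha)}$. Choose $N_l$ so large that the first condition in (25) holds and $c_1^{N_l}\le2^{-l}c_2r_l$. Since $\rho_l\le\beta_l$,
$$
\frac{\beta_l}{\rho_l^\alpha}=\frac{\rho_l^{1-\alpha}}{c_2r_lc_1^{N_l}}\le\frac{c_1^{N_l}}{c_2r_l}\le2^{-l}.
$$
So the second condition in (25) holds too. For $l\ge2$, the last point of stage $l$ has an index $k\ge N_l$. By (26),
$$\epsilon_k\ge\beta_lr_lc_1^{N_l}\ge c_1^{4N_l/(1-\alpha)}\ge c_1^{4k/(1-\alpha)}.$$
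This proves (24). ∎

For a modulus $\omega$, let $\mathcal C_\omega$ be the class of convex programs (1), of all sizes, that satisfy Assumptions 2 and 3 and whose Hessians have modulus $O(\omega)$ on bounded sets.

**Theorem 1.** *There is a dual method, in the sense of Definition* 2, *that is Q-superlinear on every problem in $\mathcal C_\omega$ if and only if $\omega(s)=O(s)$ as $s\downarrow0$.*

*Proof.* If $\omega(s)=O(s)$, then Assumption 1 holds. By Proposition 3, Algorithm 1 either stops in $V^*$ or eventually visits only accepted Newton points. It is therefore Q-superlinear. If $\omega(s)\neq O(s)$, then Proposition 4 supplies, for each dual method, a problem in $\mathcal C_\omega$ on which it is not Q-superlinear. ∎

## 6. Conclusion

For convex programs with a Slater point and a nonempty bounded solution set, locally Lipschitz Hessians suffice for Q-superlinear minimization of the regularized Lagrangian dual. They do not make $g$ semismooth, but they give the explicit approximation (16), which serves the same purpose. The approximation respects separable structure, and it can be computed from barrier subproblems whose parameter is of the order of $\|g\|^2$. Under any weaker modulus of continuity, no deterministic dual method is Q-superlinear on the whole class.

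Two questions remain. The first is whether the same threshold holds for nonpolyhedral conic constraints, where Hoffman's bound for the multipliers is unavailable. The second is the exact threshold for R-superlinear convergence. Our results settle it for Lipschitz and Hölder moduli, but not for intermediate ones such as $s\log(1/s)$.
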